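# Variational Bayes with Noisy Linear Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Random parity constraints make an optimal mean-field bound nearly tight for discrete latent variables. They have no smooth counterpart for continuous variables, and they can turn an easy optimization problem into a hard one. We study projections that instead observe the latent vector linearly through Gaussian noise.

With $L$ such projections, each followed by a mean-field layer, the optimal variational gap is $O(n\log^2(\kappa L)/L)$ for every posterior on $\mathbb R^n$ with finite variance and a Lipschitz log-density gradient. Here $\kappa$ is the Lipschitz constant times the variance per coordinate. For binary latent variables with posterior entropy $H$, the gap is $O((H+1)\log(nL)/L)$. Both rates hold once $L$ exceeds a logarithmic threshold. Conversely, any $L$ noisy linear projections chosen independently of the posterior leave a gap of $\Omega(n/L)-O(1)$ on some well-conditioned Gaussian.

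We then collapse the layers into one random mean-field problem over a tree of coupled copies of the model, of size exponential in $L$. For log-supermodular binary posteriors and any fixed $\alpha>0$, this estimates the marginal log-likelihood within $\alpha(H+1)$ in randomized polynomial time.

## 1 Introduction

Variational learning replaces the marginal log-likelihood of a latent variable model by a lower bound, which can be very loose. Grover and Ermon [9], building on Hsu et al. [13], showed that random parity constraints repair this for discrete latent variables. On a suitably projected posterior, the best mean-field approximation loses only $O(\log n)$ nats.

Their work leaves two problems. The first, which they pose explicitly, is to find projections for continuous latent variables. One can discretize and hash, but the resulting objective has no useful gradients. The second is that the guarantee assumes the projected problem is solved optimally. Parity constraints do not preserve the properties that make such an assumption realistic, such as concavity or attractive interactions.

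A natural candidate for both problems is a *noisy linear projection*, which multiplies the posterior by a Gaussian factor. We determine the worst-case accuracy of these projections up to logarithmic factors. One projection is not enough, but a short sequence works for every smooth posterior of finite variance, however many modes it has.

The contributions of this paper are the following:

1. We bound the optimal gap of $L$ projected mean-field layers by an $\tilde O(1/L)$ fraction of the information that the projections reveal, plus small end terms (Theorem 3.1). No log-concavity or mixing condition is needed.
2. We show that the resulting rate $\tilde O(n/L)$ is optimal, up to logarithms and an additive constant, among all noisy linear projections chosen independently of the posterior (Theorem 3.2).
3. We construct a single random mean-field problem with almost the same accuracy. It needs no inference network, and its value is a lower bound on the likelihood in expectation (Theorems 3.3 and 3.4).
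4. For attractive binary posteriors we remove the assumption of optimal optimization (Theorem 4.1). This gives, for example, a polynomial-time approximation scheme for the logarithm of the number of stable matchings.

## 2 Background setup

Let $p_\theta(\mathbf x,\mathbf z)$ be a model with observed variables $\mathbf x$ and latent variables $\mathbf z$ in $\{0,1\}^n$ or $\mathbb R^n$. We fix $\theta$ and an $\mathbf x$ with $0<p_\theta(\mathbf x)<\infty$. Write $f(\mathbf z)=\log p_\theta(\mathbf x,\mathbf z)$, and let $\pi$ be the posterior. Its variance per coordinate is $\sigma^2=\frac1n\mathbb E_\pi\|\mathbf z-\mathbb E_\pi\mathbf z\|^2$. In the binary case, $H$ denotes its entropy. Logarithms are natural.

### 2.1 Learning based on variational inference

For a distribution $q$ with mean $\mu(q)$ and (discrete or differential) entropy $h(q)$, the evidence lower bound is

$$
\mathrm{ELBO}(q)=\mathbb E_q f+h(q)=\log p_\theta(\mathbf x)-D_{KL}(q\|\pi). \tag{1}
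$$

We call the last term the *gap*. It is measured in the reverse direction, so it charges $q$ for any mass placed where the posterior has little.

### 2.2 Learning based on auxiliary variables

We may extend the model by a known channel $r(\mathbf y|\mathbf z)$ without changing $p_\theta(\mathbf x)$ [22]. Applying Eq. (1) to the extended model gives

$$
\log p_\theta(\mathbf x)\ge \mathbb E_q\left[\log\frac{p_\theta(\mathbf x,\mathbf z)\,r(\mathbf y|\mathbf z)}{q(\mathbf y)\,q(\mathbf z|\mathbf y)}\right]. \tag{2}
$$

Parity projections correspond to $\mathbf y=A\mathbf z \bmod 2$ with $q(\mathbf y)$ uniform. The variable $\mathbf y$ names a bucket, and $q(\mathbf z|\mathbf y)$ approximates the posterior inside it.

## 3 Learning using linear projections

### 3.1 Noisy linear projections

**Definition 3.1.** *A sequence of noisy linear projections consists of real matrices $A_1,\dots,A_L$ with $n$ columns and any number of rows. It produces $\mathbf y_j=A_j\mathbf z+\mathcal N(0,I)$, with independent noise. A variational distribution is layered mean-field if each of the blocks $\mathbf y_1,\dots,\mathbf y_L,\mathbf z$ has independent coordinates given the earlier blocks.*

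Our upper bounds use isotropic projections of geometrically increasing precision:

$$
A_j=\sqrt{\delta_j}\,I,\qquad \delta_j=\delta_1(1+\varepsilon)^{j-1},\qquad t_j=\delta_1+\dots+\delta_j,\qquad T=t_L. \tag{3}
$$

The layer for $\mathbf y_j$ is $\mathcal N(\sqrt{\delta_j}\,\mathbf u_j,I)$, where $\mathbf u_j$ is a function of $\mathbf y_{<j}$. The last layer, for $\mathbf z$, comes from a family $\mathcal Q$ of distributions with finite second moments.

**Assumption 3.1.** *One of the following holds.*

*(B) The latent variables are binary, and $\mathcal Q$ contains all point masses.*

*(C) The latent variables are continuous, $\nabla f$ is $\beta$-Lipschitz, $\sigma^2<\infty$, and $\mathcal Q$ contains $\mathcal N(\mu,I/T)$ for every $\mu$.*

The usual mean-field families qualify. For $\mathbf z\sim\pi$, let $\mathcal I$ be the mutual information between $\mathbf z$ and $\mathbf z+\mathcal N(0,I/T)$. It is at most $H$ in case (B), and at most $\frac n2\log(1+T\sigma^2)$ in case (C). Define

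$$
G=\varepsilon\mathcal I+\tfrac12\delta_1n\sigma^2+R,\qquad
R=\begin{cases}ne^{-T/8}&\text{in case (B)},\\ \beta n/T&\text{in case (C)}.\end{cases} \tag{4}
$$

All of our accuracy guarantees rest on the next lemma.

**Lemma 3.1.** *Let Assumption 3.1 hold. Let $\xi_j\sim\mathcal N(0,\delta_jI)$ and $\omega\sim\mathrm{Uniform}[0,1]$ be independent. There are measurable choices $\mathbf u_j=\mathbf u_j(\omega,\xi_{<j})$ and $q=q(\omega,\xi_{\le L})\in\mathcal Q$ such that, for every $s\in[0,1]$,*

$$
\mathbb E\left[\mathrm{ELBO}(q)+s\Big\langle\mu(q),\sum_j\xi_j\Big\rangle-\frac12\sum_j\delta_j\,\mathbb E_q\|\mathbf z-\mathbf u_j\|^2\right]\ge\log p_\theta(\mathbf x)-G-2(1-s)\mathcal I. \tag{5}
$$

*Proof sketch:* The obvious choice of $\mathbf u_j$ is the posterior mean given the current state. It is hard to analyze, because an approximate sampler can drift to states that the exact process never visits. We instead drive a *virtual* exact process with the same noise, and take its posterior mean. Every term in Eq. (5) then becomes an expectation under the exact process. See Appendix A.1.

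### 3.2 Guarantees on the marginal log-likelihood

**Theorem 3.1.** *Under Assumption 3.1, the projections in Eq. (3) admit layers of the above form for which the gap in Eq. (2) is at most $G$. In particular, there is an absolute constant $C$ such that suitable $\delta_1,\varepsilon$ give the following.*

*(B) If $L\ge C\log(2n)$, the gap is at most $C(H+1)\log(nL)/L$. The projections depend only on $n$ and $L$.*

*(C) If $\kappa\ge\max(1,\beta\sigma^2)$ and $L\ge C\log(2\kappa)$, the gap is at most $Cn\log^2(\kappa L)/L$. The precisions depend only on $\beta$, $\kappa$ and $L$.*

*Proof sketch:* For $s=1$, the left side of Eq. (5) is the bound in Eq. (2), averaged over $\omega$. See Appendix A.2.

By data processing, the same bounds hold for the reverse KL divergence between the sampled $\mathbf z$ and the posterior.

Dense random matrices are the more literal analogue of parity constraints, so one might expect them to do better than Eq. (3). In the worst case they gain at most logarithmic factors.

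**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $n$ be even, and take any sequence of $L$ noisy linear projections, deterministic or random, chosen independently of the posterior. Then there is a Gaussian posterior on $\mathbb R^n$ with condition number at most $2$ for which the smallest layered mean-field gap, averaged over the matrices, is at least*

$$
\frac{cn}{L+1}-C.
$$

*Proof sketch:* We perturb the precision matrix in a random basis. A block that explains $r$ units of posterior variance acquires correlations costing about $r^2/n$. The $L+1$ blocks together explain $n$ units. See Appendix A.3.

In particular, a single linear projection leaves a gap of order $n$.

### 3.3 A single projected problem

Theorem 3.1 optimizes over unrestricted functions $\mathbf u_j$. We now replace them by finitely many ordinary mean-field parameters.

**Definition 3.2.** *Take a complete $M$-ary tree of depth $L$, with $M\ge2$. Give each node $v$ at depth $j\ge1$ an independent vector $\mathbf g_v\sim\mathcal N(0,\delta_jI)$. Subtract from it the average over $v$ and its siblings, and call the result $\zeta_v$. For a leaf $\ell$, let $\mathbf b_\ell$ be the sum of the $\zeta_v$ on the path to $\ell$.*

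*Each leaf carries a distribution $q_\ell\in\mathcal Q$. Let $\bar\mu_{\ell,j}$ be the average of $\mu(q_{\ell'})$ over the leaves $\ell'$ that share $\ell$'s ancestor at depth $j$. The projected value $\gamma(\mathbf x)$ is defined by*

$$
\log\gamma(\mathbf x)=\sup_{(q_\ell)}\ \frac1{M^L}\sum_\ell\left[\mathrm{ELBO}(q_\ell)+\langle\mu(q_\ell),\mathbf b_\ell\rangle-\frac12\sum_{j=1}^L\delta_j\,\mathbb E_{q_\ell}\|\mathbf z-\bar\mu_{\ell,j-1}\|^2\right]. \tag{6}
$$

Random linear fields push the copies apart, and quadratic springs pull them together. Neither depends on the model. The energy gained from this competition accounts for the entropy that a single mean-field distribution misses.

#### 3.3.1 Bounds in expectation

Eq. (6) is optimized after all the noise has been seen, so it might be expected to overestimate the likelihood. Centering the noise among siblings prevents this, even for a binary tree.

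**Theorem 3.3.** *Under Assumption 3.1, for every $M\ge2$,*

$$
\mathbb E\big[\gamma(\mathbf x)^M\big]\le p_\theta(\mathbf x)^M,\qquad\text{and hence}\qquad\mathbb E[\gamma(\mathbf x)]\le p_\theta(\mathbf x).
$$

*Moreover, with $G_M=G+2\mathcal I/M$,*

$$
\mathbb E[\log\gamma(\mathbf x)]\ge\log p_\theta(\mathbf x)-G_M.
$$

*Proof sketch:* At each node, the optimizer in effect chooses a common shift for the children. By convexity, the best shift is worth no more than an exponential average over a Gaussian shift. That Gaussian restores exactly the component removed by centering, so the children become independent. The second claim is Lemma 3.1 with $s=\sqrt{1-1/M}$. See Appendix A.4.

The cost $2\mathcal I/M$ of finite branching carries no factor of the depth. A constant branching factor therefore suffices even when $L$ grows with $n$, which is what keeps the tree polynomial in Section 4.

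#### 3.3.2 Bounds based on the median

**Theorem 3.4.** *Let Assumption 3.1 hold, let $0<\Delta<1$, and let $S\ge8\log(2/\Delta)$ be odd. With probability at least $1-\Delta$, the median $\mathcal L$ of $S$ independent copies of $\log\gamma(\mathbf x)$ satisfies*

$$
\log p_\theta(\mathbf x)-4\Big(G_M+\frac1M\Big)\le\mathcal L\le\log p_\theta(\mathbf x)+\frac{\log4}{M}.
$$

*Proof sketch:* Apply Markov's inequality on each side, and then Hoeffding's inequality. See Appendix A.5.

## 4 Algorithmic framework

### 4.1 Model specification

For a general model, Eq. (6) is a non-convex problem, and our accuracy guarantees concern its global optimum, as in [9]. However, the added terms preserve two standard kinds of tractability.

*Log-concave posteriors.* If $f$ is concave and $q_\ell=\mathcal N(\mu_\ell,I/T)$, the objective is concave in the means.

*Attractive posteriors.* A binary posterior is attractive, or log-supermodular, if

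$$
f(\mathbf z\vee\mathbf z')+f(\mathbf z\wedge\mathbf z')\ge f(\mathbf z)+f(\mathbf z')\quad\text{for all }\mathbf z,\mathbf z'.
$$

With point masses at the leaves, the objective is again supermodular.

### 4.2 Algorithm

**Algorithm 1** Estimating the marginal log-likelihood.

---

**Input:** log-joint $f$, family $\mathcal Q$, precisions $\delta_1,\dots,\delta_L$, branching factor $M$, instances $S$

1. **for** $i=1:S$ **do**
2. &emsp;Sample the $\mathbf g_v$, center them among siblings, and form the fields $\mathbf b_\ell$
3. &emsp;$\log\gamma_i\leftarrow$ the optimum of Eq. (6)
4. **return** $\mathrm{Median}(\log\gamma_1,\dots,\log\gamma_S)$

---

**Theorem 4.1.** *Let the posterior be binary and attractive. Suppose that $f$ is given by an evaluation oracle, and that its support is either $\{0,1\}^n$ or is specified by a list of constraints $z_i\le z_k$. For $\alpha,\Delta\in(0,1)$, Algorithm 1 with suitable parameters returns $\mathcal L$ with*

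$$
|\mathcal L-\log p_\theta(\mathbf x)|\le\alpha(H+1)
$$

*with probability at least $1-\Delta$. It uses $(2n/\alpha)^{O(\alpha^{-1}\log(2/\alpha))}\log(2/\Delta)$ evaluations and arithmetic operations.*

*Proof sketch:* Take $M=O(1/\alpha)$ and $L=O(\alpha^{-1}\log(2n/\alpha))$. Each instance is one submodular minimization. See Appendix A.6.

The algorithm does not need to know $H$. There is no restriction on the strength or the order of the interactions.

For learning, note that $\theta$ enters Eq. (6) only through an average of complete-data log-likelihoods. With the noise fixed, alternating between $\theta$ and the $q_\ell$ is a monotone EM procedure. Suppose Assumption 3.1 holds throughout the model class, and that $\hat\theta$ maximizes the expectation of $\log\gamma$ over data and noise. Theorem 3.3 then gives, for every $\theta$,

$$
\mathbb E\log p_{\hat\theta}(\mathbf x)\ge\mathbb E\log p_\theta(\mathbf x)-\mathbb E\,G_M(\theta,\mathbf x).
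$$

## 5 Worked examples

We report no experiments. The examples below indicate where the theorems apply.

### 5.1 Generative models

Consider a variational autoencoder with a standard Gaussian prior and Bernoulli outputs whose logits have bounded first and second derivatives. It satisfies case (C). A gap of $\alpha$ nats per latent dimension is attained with $O(\alpha^{-1}\log^2(2\kappa/\alpha))$ layers, whatever the number of posterior modes.

Next, consider sigmoid outputs with weights $W_{ji}$ on binary latent units whose prior has pairwise couplings $J_{ik}$. The softplus function has second derivative in $[0,\frac14]$. The posterior is therefore attractive whenever $J_{ik}\ge\frac14\sum_j(W_{ji}W_{jk})_+$ for all $i\ne k$. If the prior's normalizer is unknown, Theorem 4.1 applies to it separately.

### 5.2 Counting

Let $f$ be $0$ on the down-sets of an $n$-element partial order and $-\infty$ elsewhere. If there are $N\ge2$ down-sets, then $H=\log N$, and Theorem 4.1 estimates $\log N$ within a factor $1\pm3\alpha$.

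This is a randomized polynomial-time approximation scheme for $\log N$. It also covers stable matchings and minimum $s$–$t$ cuts (counted as vertex sets), which correspond to the down-sets of efficiently computable orders [14, 21].

It matters here that the error is proportional to entropy. An error proportional to $n$ says nothing when $\log N=o(n)$.

## 6 Discussion and related work

The hashing bounds of [9, 13] are more accurate than ours at their optimum, with a gap of $O(\log n)$ after one projection. Theorem 3.2 shows that linear projections need order $n/\log n$ rounds to match this. In exchange, they apply directly to continuous variables and preserve tractable structure.

The channel in Eq. (3) is a discretization of stochastic localization [7], and the layers form a diffusion sampler [27, 28]. Exactness in continuous time is classical [3, 17], and the virtual process in Lemma 3.1 is the optimal process from that theory. The Riemann sum of estimation errors in our proof also appears in diffusion likelihood bounds [15], and in discretization bounds for the *forward* divergence $D_{KL}(\pi\|q)$ [2]. A forward bound for a sampler does not control that sampler's variational gap. Lemma 3.1 shows that different drifts attain the same discretization error in the reverse direction.

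The closest precursors of Eq. (6) are perturb-and-MAP methods. Hazan and Jaakkola [11] express the log-partition function through $n$ alternating expectations and maximizations. Hazan et al. [12] obtain lower bounds from a replicated model with unary noise. Sampled trees are standard in multistage stochastic programming [24], and the level-by-level moment comparison in Theorem 3.3 is reminiscent of Guerra's bound for spin glasses [10]. The new ingredient is the centering argument, which gives a valid bound at every branching factor.

For attractive models, known tools include the Bethe lower bound [29], L-Field and logistic upper bounds [4, 25], and efficient mean-field optimization for Ising models [16]. Random linear weights estimate the logarithm of a count up to a logarithmic factor [1]. To our knowledge, none of these guarantees an arbitrarily small fraction of the entropy in polynomial time. Estimating the partition function itself within a constant factor is at least as hard as counting independent sets in bipartite graphs [6, 8]. For that problem, Liu and Yin [19] give an $\exp(\tilde O(n^{1/3}))$-time algorithm. Theorem 4.1 addresses a coarser accuracy and does not improve their running time.

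Two limitations remain. Theorem 3.1 does not bound the size of an inference network that represents the $\mathbf u_j$, and the tree that avoids such networks is exponential in $L$. Running time polynomial in $1/\alpha$ in Theorem 4.1 would give a fully polynomial approximation scheme for bipartite independent sets, which is an open problem.

## A Appendix

Let $\mathbf z\sim\pi$ and $Y_t=t\mathbf z+W_t$, where $W$ is an independent standard Brownian motion. Set $t_0=0$, and write

$$
m_t=\mathbb E[\mathbf z\mid Y_{[0,t]}],\qquad e(t)=\mathbb E\|\mathbf z-m_t\|^2,\qquad B_t=Y_t-\int_0^tm_\tau\,d\tau.
$$

The function $e$ is non-increasing, with $e(0)=n\sigma^2$. Comparison with the estimator $Y_t/t$ gives $e(t)\le n/t$. The endpoint $Y_t$ is a sufficient statistic for $\mathbf z$.

We use two classical facts, both valid when $\mathbf z$ has a finite second moment.

- The process $B$ is a standard Brownian motion in the filtration of $Y$ [18, Ch. 7].
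- The mutual information satisfies $\mathcal I=\frac12\int_0^Te(t)\,dt$ [5].

### A.1 Proof of Lemma 3.1

**Construction.** The increment $B_{t_j}-B_{t_{j-1}}$ has law $\mathcal N(0,\delta_jI)$ and is independent of $Y_{[0,t_{j-1}]}$. We can therefore generate $Y$ from the given noise. At step $j$, draw $Y_{[0,t_j]}$ from its conditional law given $Y_{[0,t_{j-1}]}$ and $B_{t_j}-B_{t_{j-1}}=\xi_j$, using fresh randomness from $\omega$. After the last step, draw $\mathbf z$ given $Y_{[0,T]}$.

Then $(\mathbf z,Y)$ has the joint law above, and $\sum_j\xi_j=B_T$. Put $\mathbf u_j=m_{t_{j-1}}$. Let $q$ be the point mass at $\mathbf z$ in case (B), and $\mathcal N(m_T,I/T)$ in case (C).

Draw $\mathbf z'$ from $q$, and set $V=\mathbb E\|\mathbf z'-m_T\|^2$. In both cases $\mathbb E[\mathbf z'\mid Y_{[0,T]}]=m_T$.

**The linear term.** Since $B_T=W_T+\int_0^T(\mathbf z-m_t)\,dt$, and $W$ is independent of $\mathbf z$,

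$$
\mathbb E\langle\mathbf z',B_T\rangle=\mathbb E\langle\mathbf z,B_T\rangle=\int_0^Te(t)\,dt=2\mathcal I. \tag{7}
$$

**The quadratic term.** By orthogonality, $\mathbb E\|\mathbf z'-\mathbf u_j\|^2=e(t_{j-1})+V-e(T)$. Because $e$ is non-increasing and $\delta_{j+1}=(1+\varepsilon)\delta_j$,

$$
\frac12\sum_{j=1}^L\delta_je(t_{j-1})=\frac{\delta_1n\sigma^2}2+\frac{1+\varepsilon}2\sum_{j=1}^{L-1}\delta_je(t_j)\le\frac{\delta_1n\sigma^2}2+(1+\varepsilon)\mathcal I. \tag{8}
$$

**The last layer.** We claim that

$$
\mathbb E\,\mathrm{ELBO}(q)-\frac T2\big(V-e(T)\big)\ge\log p_\theta(\mathbf x)-\mathcal I-R. \tag{9}
$$

Note that $\log p_\theta(\mathbf x)-\mathcal I=\mathbb Ef(\mathbf z)+h(\mathbf z|Y_T)$.

In case (B), $V=e(T)$ and $\mathbb E\,\mathrm{ELBO}(q)=\mathbb Ef(\mathbf z)$. It suffices to show that $h(\mathbf z|Y_T)\le ne^{-T/8}$. Let $a_i=\mathbb P(z_i=1)$ and $\rho_i=\mathbb P(z_i=1\mid Y_{T,i})$. The binary entropy of $\rho$ is at most $2\sqrt{\rho(1-\rho)}$. The Bhattacharyya coefficient of $\mathcal N(0,T)$ and $\mathcal N(T,T)$ is $e^{-T/8}$. Hence

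$$
h(\mathbf z|Y_T)\le\sum_i2\,\mathbb E\sqrt{\rho_i(1-\rho_i)}=\sum_i2\sqrt{a_i(1-a_i)}\,e^{-T/8}\le ne^{-T/8}.
$$

In case (C), $V=n/T$. The Gaussian with covariance $I/T$ maximizes entropy minus $T/2$ times total variance, so

$$
h(q)-\tfrac T2V\ge h(\mathbf z|Y_T)-\tfrac T2e(T).
$$

Now expand $f$ around $m_T$, the common conditional mean of $\mathbf z$ and $\mathbf z'$. The linear terms have expectation zero, and smoothness gives

$$
\mathbb Ef(\mathbf z)-\mathbb Ef(\mathbf z')\le\tfrac\beta2\big(e(T)+V\big)\le\beta n/T.
$$

These two inequalities prove Eq. (9).

By Eqs. (7)–(9), the left side of Eq. (5) is at least

$$
\log p_\theta(\mathbf x)-\mathcal I-R+2s\mathcal I-\tfrac12\delta_1n\sigma^2-(1+\varepsilon)\mathcal I=\log p_\theta(\mathbf x)-G-2(1-s)\mathcal I.\qquad\square
$$

### A.2 Proof of Theorem 3.1: Upper bound on the gap

Apply Lemma 3.1 with $s=1$. Fix a value of $\omega$ at which the $\mathbf u_j$ are square integrable and the conditional expectation in Eq. (5) is at least its average.

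Set $\mathbf y_j=\sqrt{\delta_j}\,\mathbf u_j+\xi_j/\sqrt{\delta_j}$. The noise $\xi_{\le j}$ can be recovered recursively from $\mathbf y_{\le j}$. Thus $\mathbf u_j$ is a function of $\mathbf y_{<j}$, and $q$ is a function of $\mathbf y_{\le L}$. Layer $j$ contributes to Eq. (2) the log-ratio

$$
\log\frac{\mathcal N(\mathbf y_j;\sqrt{\delta_j}\,\mathbf z,I)}{\mathcal N(\mathbf y_j;\sqrt{\delta_j}\,\mathbf u_j,I)}=\langle\mathbf z-\mathbf u_j,\xi_j\rangle-\frac{\delta_j}2\|\mathbf z-\mathbf u_j\|^2.
$$

Since $\mathbb E\langle\mathbf u_j,\xi_j\rangle=0$, the bound in Eq. (2) equals that conditional expectation. Its gap is at most $G$.

For the rates, let $\lambda=\log(\delta_L/\delta_1)$. If $L-1\ge\lambda$, then $\varepsilon=e^{\lambda/(L-1)}-1\le2\lambda/(L-1)$.

In case (B), take $\delta_1=1/(nL)$ and $\delta_L=8\log(nL)$. Then $\lambda=O(\log(nL))$, and since $\sigma^2\le\frac14$,

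$$
G\le\varepsilon H+\frac1{8L}+\frac1L.
$$

In case (C), take $\delta_1=\beta/(\kappa L)$ and $\delta_L=\beta L$. Then $\lambda=\log(\kappa L^2)$ and $\beta L\le T\le\beta L^2$, so

$$
G\le\frac{\varepsilon n}2\log(1+\kappa L^2)+\frac n{2L}+\frac nL.
$$

In each case, the assumed lower bound on $L$ implies $L-1\ge\lambda$ when $C$ is large enough. $\square$

### A.3 Proof of Theorem 3.2: Lower bound on the gap

We may assume $n\ge4$. We use two published results.

- For positive definite matrices, let $\mathsf S(X,Y)=\log\det\frac{X+Y}2-\frac12\log\det X-\frac12\log\det Y$. Then $\sqrt{\mathsf S}$ is a metric [26].
- If $U$ is Haar distributed on $SO(n)$ and $\phi$ is $1$-Lipschitz in the Frobenius norm, then $\mathrm{Var}\,\phi(U)=O(1/n)$ [20, Ch. 5].

If $\frac12P\preceq X,Y\preceq\frac32P$, bounding the second derivative of $-\log\det$ between $X$ and $Y$ gives

$$
\tfrac1{18}\|P^{-1/2}(X-Y)P^{-1/2}\|_F^2\le\mathsf S(X,Y)\le\tfrac12\|P^{-1/2}(X-Y)P^{-1/2}\|_F^2. \tag{10}
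$$

**Step 1: The cost of one block.** Consider a Gaussian with precision $P$. Let $D$ be the diagonal part of $P$, and let $\lambda_k$ be the eigenvalues of $D^{-1}P$. Their average is $1$.

A product distribution with variances $v_k$ has entropy at most $\sum_k\frac12\log(2\pi ev_k)$. Optimizing over the $v_k$ shows that its reverse KL divergence from this Gaussian is at least

$$
g(P)=\tfrac12\log\frac{\det D}{\det P}=\tfrac12\sum_k(\lambda_k-1-\log\lambda_k).
$$

The inequalities $\log\frac{1+\lambda}2\le\frac{\lambda-1}2$ and $(\lambda-2)_+\le2(\lambda-1-\log\lambda)$ yield

$$
\mathsf S(P,D)\le g(P),\qquad\sum_k(\lambda_k-2)_+\le4g(P). \tag{11}
$$

Fix the matrices $A_j$, and put $\Gamma_j=\sum_{i\le j}A_i^\top A_i$. Under the posterior $\mathcal N(0,\Lambda^{-1})$, block $j$ given the earlier blocks is Gaussian with precision

$$
P_j(\Lambda)=I-A_j(\Lambda+\Gamma_j)^{-1}A_j^\top\quad(j\le L),\qquad P_{L+1}(\Lambda)=\Lambda+\Gamma_L.
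$$

By the chain rule, every layered mean-field gap is at least $\mathcal G(\Lambda)=\sum_jg(P_j(\Lambda))$.

**Step 2: Explained variance.** Write $P_j=P_j(I)$, with diagonal part $D_j$. Define

$$
C_0=I,\qquad C_j=(I+\Gamma_j)^{-1},\quad F_j=A_jC_j\quad(1\le j\le L),\qquad C_{L+1}=0,\quad F_{L+1}=I.
$$

The Woodbury identity gives $F_j^\top P_j^{-1}F_j=C_{j-1}-C_j$ for $j\le L$, and the same formula is immediate for $j=L+1$. So $\tilde F_j=P_j^{-1/2}F_j$ has operator norm at most $1$. The numbers $r_j=\|\tilde F_j\|_F^2$ sum to $n$.

For symmetric $E$ with $\|E\|\le\frac13$, a Neumann series gives

$$
P_j(I+E)=P_j+F_jN_j(E)F_j^\top,\qquad N_j(E)=\sum_{i\ge0}(-1)^iE(C_jE)^i.
$$

Since $\|N_j(E)\|\le\frac12$, we have $\frac12P_j\preceq P_j(I+E)\preceq\frac32P_j$. The same holds for the diagonal parts.

**Step 3: A random perturbation.** Let $J=U\,\mathrm{diag}(I_{n/2},-I_{n/2})\,U^\top$, with $U$ Haar distributed. Then $J$ and $-J$ have the same law. Orthogonal invariance, together with $\mathrm{Tr}\,J=0$ and $\mathrm{Tr}\,J^2=n$, shows that for unit vectors $a,b$,

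$$
\mathbb E(a^\top Jb)^2=\frac{n\big(1+(1-2/n)\langle a,b\rangle^2\big)}{(n-1)(n+2)}\in\Big[\frac1{2n},\frac2n\Big].
$$

For $\eta\le\frac13$, put

$$
K_j=N_j(\eta J)-N_j(-\eta J)=2\eta J+2\sum_{i\ge1}\eta^{2i+1}J(C_jJ)^{2i}.
$$

The last sum is odd in $J$, so it has mean zero. It is also $O(\eta^3)$-Lipschitz in $U$. Its contribution to $a^\top K_jb$ therefore has $L^2$ norm $O(\eta^3/\sqrt n)$. Fixing $\eta$ to be a small absolute constant, we obtain for all vectors $a,b$,

$$
\frac{\eta^2}n\|a\|^2\|b\|^2\le\mathbb E(a^\top K_jb)^2\le\frac{16\eta^2}n\|a\|^2\|b\|^2. \tag{12}
$$

**Step 4: The precision varies more than its diagonal.** Let $P_j^\pm=P_j(I\pm\eta J)$, with diagonal parts $D_j^\pm$. Then $P_j^+-P_j^-=F_jK_jF_j^\top$. Applying Eq. (10), and then Eq. (12) to all pairs of rows of $\tilde F_j$,

$$
\mathbb E\,\mathsf S(P_j^+,P_j^-)\ge\frac{\eta^2r_j^2}{18n}. \tag{13}
$$

Let $\phi_k$ be the rows of $F_j$. Since $F_jF_j^\top\preceq P_j$, we have $\|\phi_k\|^2\le(P_j)_{kk}$. Eqs. (10) and (12) then give

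$$
\mathbb E\,\mathsf S(D_j^+,D_j^-)\le\frac{8\eta^2}n\sum_k\frac{\|\phi_k\|^4}{(P_j)_{kk}^2}\le\frac{8\eta^2}n\,\mathrm{Tr}(\tilde F_j\tilde F_j^\top X_j),\qquad X_j=P_j^{1/2}D_j^{-1}P_j^{1/2}.
$$

The matrix $X_j$ has the same eigenvalues as $D_j^{-1}P_j$. Using $X_j\preceq2I+(X_j-2I)_+$, $\tilde F_j\tilde F_j^\top\preceq I$ and Eq. (11),

$$
\mathbb E\,\mathsf S(D_j^+,D_j^-)\le\frac{8\eta^2}n\big(2r_j+4g(P_j)\big). \tag{14}
$$

**Step 5: Conclusion.** The triangle inequality for $\sqrt{\mathsf S}$ and Eq. (11) give

$$
\mathsf S(P_j^+,P_j^-)\le3\big[g(P_j^+)+g(P_j^-)+\mathsf S(D_j^+,D_j^-)\big].
$$

Take expectations, sum over $j$, and use $\sum_jr_j^2\ge n^2/(L+1)$. By Eqs. (13) and (14),

$$
\frac{\eta^2n}{18(L+1)}\le6\,\mathbb E_J\,\mathcal G(I+\eta J)+\frac{96\eta^2}n\,\mathcal G(I)+48\eta^2.
$$

This holds for every choice of the $A_j$, so it also holds on average over them. Hence either $\Lambda=I$ or some $\Lambda=I+\eta J$ has average gap at least $cn/(L+1)-C$. Its condition number is at most $(1+\eta)/(1-\eta)\le2$. $\square$

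### A.4 Proof of Theorem 3.3: Bounds in expectation

**A recursion.** The mean minimizes average squared distance. In Eq. (6) we may therefore replace the subtree mean at each internal node $v$ by a free vector $\mathbf u_v$, and take the supremum over these vectors as well.

Expanding the squares gives $\log\gamma=V_{\rm root}(0)$, where the functions $V_v$ are defined as follows. For a leaf,

$$
V_\ell(\mathbf y)=\sup_{q\in\mathcal Q}\Big[\mathrm{ELBO}(q)+\langle\mu(q),\mathbf y\rangle-\tfrac T2\mathbb E_q\|\mathbf z\|^2\Big].
$$

For a node $v$ at depth $j-1$ with children $w$,

$$
V_v(\mathbf y)=\sup_{\mathbf u}\Big[\frac1M\sum_wV_w(\mathbf y+\delta_j\mathbf u+\zeta_w)-\frac{\delta_j}2\|\mathbf u\|^2\Big].
$$

Each $V_v$ is a supremum of affine functions of $\mathbf y$ and the noise. It is therefore convex and measurable.

**Upper bound.** Let $Z_t(\mathbf y)=p_\theta(\mathbf x)\,\mathbb E_\pi e^{\langle\mathbf y,\mathbf z\rangle-t\|\mathbf z\|^2/2}$. For $\mathbf g\sim\mathcal N(0,\delta_jI)$, we have $\mathbb EZ_{t_j}(\mathbf y+\mathbf g)=Z_{t_{j-1}}(\mathbf y)$.

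We show by induction from the leaves that $\mathbb Ee^{V_w(\mathbf y)}\le Z_{t_j}(\mathbf y)$ for every node $w$ at depth $j$ and every fixed $\mathbf y$. For a leaf, this is Eq. (1) applied to the tilted model.

Let $v$ be at depth $j-1$. Let $\bar{\mathbf g}\sim\mathcal N(0,\delta_jI/M)$ be the average of its children's vectors $\mathbf g_w$. This average is independent of the centered vectors $\zeta_w$ and of the functions $V_w$. Condition on all of those, and put $\Psi(\mathbf y)=\sum_wV_w(\mathbf y+\zeta_w)$.

Shifting $\bar{\mathbf g}$ by $\delta_j\mathbf u$ costs $M\delta_j\|\mathbf u\|^2/2$ in KL divergence. The Gibbs variational inequality and the convexity of $\Psi$ give, for every $\mathbf u$,

$$
\log\mathbb E_{\bar{\mathbf g}}e^{\Psi(\mathbf y+\bar{\mathbf g})}\ge\mathbb E_{\bar{\mathbf g}}\Psi(\mathbf y+\delta_j\mathbf u+\bar{\mathbf g})-\frac{M\delta_j}2\|\mathbf u\|^2\ge\Psi(\mathbf y+\delta_j\mathbf u)-\frac{M\delta_j}2\|\mathbf u\|^2.
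$$

The supremum of the right side over $\mathbf u$ is $MV_v(\mathbf y)$. Now $\zeta_w+\bar{\mathbf g}=\mathbf g_w$, and the $\mathbf g_w$ and $V_w$ are all mutually independent. Removing the conditioning,

$$
\mathbb Ee^{MV_v(\mathbf y)}\le\prod_w\mathbb Ee^{V_w(\mathbf y+\mathbf g_w)}\le Z_{t_{j-1}}(\mathbf y)^M. \tag{15}
$$

Jensen's inequality gives $\mathbb Ee^{V_v(\mathbf y)}\le Z_{t_{j-1}}(\mathbf y)$, which completes the induction. At the root, with $\mathbf y=0$, Eq. (15) reads $\mathbb E\gamma^M\le p_\theta(\mathbf x)^M$.

**Lower bound.** Let $s=\sqrt{1-1/M}$. Along any path from the root, the vectors $\zeta_v/s$ are independent with laws $\mathcal N(0,\delta_jI)$. Use them as the $\xi_j$ in Lemma 3.1, with one $\omega$ for the whole tree.

Because $\mathbf u_j$ depends only on $\omega$ and $\xi_{<j}$, this assigns a single vector to each internal node and a single distribution to each leaf. The assignment is feasible for the supremum above. Each leaf's term has expectation equal to the left side of Eq. (5). Since $1-s\le1/M$,

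$$
\mathbb E\log\gamma\ge\log p_\theta(\mathbf x)-G-2\mathcal I/M.\qquad\square
$$

### A.5 Proof of Theorem 3.4: Bounds based on the median

Let $X=\log\gamma-\log p_\theta(\mathbf x)$. By Theorem 3.3, $\mathbb Ee^{MX}\le1$. Markov's inequality gives $\mathbb P\big(X>(\log4)/M\big)\le\frac14$.

Also $\mathbb EX_+\le\mathbb Ee^{MX}/M\le1/M$. Hence

$$
\mathbb E(-X)_+=\mathbb EX_+-\mathbb EX\le G_M+1/M,
$$

and so $\mathbb P\big(X<-4(G_M+1/M)\big)\le\frac14$.

The median violates either bound only if at least half of the copies do. By Hoeffding's inequality, each of these two events has probability at most $e^{-S/8}\le\Delta/2$. $\square$

### A.6 Proof of Theorem 4.1: Attractive posteriors

Let $\mathcal Q$ be the point masses on the support. Choose $\varepsilon=\alpha/16$, $M=\lceil1/\varepsilon\rceil$ and $\delta_1=\varepsilon/n$. Let $L$ be the least integer with $\delta_L\ge8\log(n/\varepsilon)$. Then

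$$
G_M\le3\varepsilon H+\varepsilon/8+\varepsilon.
$$

By Theorem 3.4, the error is at most $12\varepsilon H+9\varepsilon$ with probability at least $1-\Delta$. Computing each coordinate of the fields to precision $\varepsilon/n$ changes the optimum by at most $\varepsilon$. The total error is at most $\alpha(H+1)$.

It remains to solve Eq. (6). For a node with $k$ leaves below it and mean $\bar{\mathbf z}$,

$$
-\sum_\ell\|\mathbf z_\ell-\bar{\mathbf z}\|^2=-\frac1{2k}\sum_{\ell,\ell'}\|\mathbf z_\ell-\mathbf z_{\ell'}\|^2.
$$

This is supermodular, as are the terms $f(\mathbf z_\ell)$ and the linear fields. The objective is thus a supermodular function of $nM^L$ bits, on a lattice specified by implications.

Such a function can be maximized exactly with a number of evaluations and arithmetic operations polynomial in the number of bits [23]. Finally, $L=O(\alpha^{-1}\log(2n/\alpha))$, so

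$$
M^L=(2n/\alpha)^{O(\alpha^{-1}\log(2/\alpha))}.\qquad\square
$$
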